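# A Short Proof of the Universal Approximation Theorem for Deep Statistical Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the universal approximation theorem of Donon et al. for Deep Statistical Solvers (DSS). Consider a compact, permutation-invariant set of connected graphs with pairwise distinct node inputs and diameter at most $\Delta$. The theorem says that DSSs with $\Delta+2$ updates, built from universal neural blocks, uniformly approximate every continuous equivariant function on this set. In our proof, each node computes polynomial moments of its own edges, and then repeatedly adds its neighbors' moments to its own. Edges are counted many times, but the result still determines the graph, so the target is a continuous function of the final latent state. The argument needs neither an equivariant Stone-Weierstrass theorem nor an algebra of networks. It also yields a latent dimension that is independent of the target and of the accuracy.

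## 1 Introduction

Power grids, meshes and molecules are described by graphs whose nodes can be renumbered at will, and Graph Neural Networks are often trained to solve optimization problems posed on them. The Deep Statistical Solver (DSS) of Donon et al. [1] is one such network, and it comes with a guarantee. On a compact, permutation-invariant set of connected graphs with distinct node inputs and diameter at most $\Delta$, DSSs with $\Delta+2$ updates approximate every continuous equivariant function.

The proof in [1], the only one of this statement that we know, is indirect. It adapts the equivariant Stone-Weierstrass theorem of [2], enlarges the set of DSSs to an algebra, shows that this algebra separates graphs and nodes, and approximates its elements by DSSs. Later density theorems of this type [3, 4] also leave separation to be established for the architecture at hand.

A more direct idea is to let each node learn the whole graph. This is done in [5], and for neighborhoods in [6, Theorem 4.1], with encodings that are not required to be continuous. The universality results of [7] use a sum over all nodes, which a DSS lacks. The closest work is [8], which represents equivariant functions of graphs with distinct node features by a decoder applied to nested power sums. There the size is fixed and all pairs of nodes communicate. Carrying that scheme to sparse graphs would call for a new encoding at every hop, and for an argument that unfolds the nested encodings.

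Our first contribution is a complete proof of the theorem of [1] that encodes only once and afterwards only adds. Repeated addition counts each edge an unknown positive number of times. This does no harm, because a finite set can be recovered from its moments under *any* positive weights. Our second contribution, a by-product, is an explicit latent dimension that serves all targets and accuracies.

Several ingredients are borrowed. The (node, edge, node) triples, the schedule of two local updates followed by $\Delta$ additive ones, and the passage from continuous to neural blocks appear in [1], where they serve to distinguish one pair of graphs at a time. Decoding continuously from summed features goes back to Deep Sets [9], and [10] does it for weighted point sets. Lemma 1 is a classical fact about truncated moments (see e.g. [11]). Everything needed is proved below, except for Tietze's extension theorem.

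Section 2 fixes the setting and Section 3 recalls the architecture. Section 4 states the theorem and discusses the argument, and Section 5 concludes. The full proof is in Appendix B.

## 2 Definitions and Problem Statement

The setting is that of [1].

### 2.1 Notations and Definitions

**Interaction Graphs** Write $[n]=\{1,\dots,n\}$. An Interaction Graph $G=(n,A,B)$ has interactions $A_{ij}\in\mathbb R^{d_A}$ and external inputs $B_i\in\mathbb R^{d_B}$, for $i,j\in[n]$. Distinct nodes $i,j$ are neighbors when $A_{ij}\ne0$ or $A_{ji}\neq0$ (see also Appendix A). The set of neighbors of $i$ is $\mathcal N^\star(i;G)$, and connectivity and diameter refer to this relation. Norms are Euclidean. Graphs of equal size are at distance $\|A-A'\|+\|B-B'\|$, and graphs of different sizes are infinitely far apart.

**States and equivariance** A state of $G$ is an element of $(\mathbb R^{d_U})^n$. A permutation $\sigma$ of $[n]$ acts by renumbering: $(\sigma\star A)_{\sigma(i)\sigma(j)}=A_{ij}$ and $(\sigma\star B)_{\sigma(i)}=B_i$, and likewise on states. A function $F$ that assigns to $G$ a state $F(G)=(F_i(G))_{i\in[n]}$ is *equivariant* if $F(\sigma\star G)=\sigma\star F(G)$ for all $\sigma$ and $G$.

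### 2.2 Problem Statement

**Hypotheses** Let $\mathcal D$ be a distribution over Interaction Graphs, with support $K$. The four hypotheses of [1] are:

- *Permutation-invariance.* $K$ is closed under renumbering.
- *Compactness.* $K$ is compact.
- *Connectivity.* Every graph in $K$ is connected.
- *Separability of external inputs.* For some $\delta>0$, every graph in $K$ has $\|B_i-B_j\|\ge\delta$ whenever $i\ne j$.

By compactness, the graphs in $K$ have uniformly bounded entries, and their sizes are bounded by some $\bar n$. Let $\Delta$ be an integer upper bound on their diameters.

**The approximation goal** Let $\mathcal C_{eq}(K)$ be the set of continuous equivariant functions on $K$. A family $\mathcal H$ is *dense* in $\mathcal C_{eq}(K)$ if, for all $F\in\mathcal C_{eq}(K)$ and $\varepsilon>0$, some $\widehat F\in\mathcal H$ satisfies
$$\sup_{G\in K}\|\widehat F(G)-F(G)\|\le\varepsilon.$$
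This does not presuppose $\mathcal H\subseteq\mathcal C_{eq}(K)$. Indeed, the output of a DSS can jump when an edge vanishes.

## 3 Deep Statistical Solver Architecture

**Message passing** A DSS keeps a latent state $H_i^k\in\mathbb R^d$ at each node, starting from $H_i^0=0$. Update $k$ computes
$$
\begin{aligned}
\phi^k_{\to,i}&=\sum_{j\in\mathcal N^\star(i;G)}\Phi^k_\to(H_i^{k-1},A_{ij},H_j^{k-1}),\\
\phi^k_{\leftarrow,i}&=\sum_{j\in\mathcal N^\star(i;G)}\Phi^k_\leftarrow(H_i^{k-1},A_{ji},H_j^{k-1}),\\
\phi^k_{\circlearrowleft,i}&=\Phi^k_\circlearrowleft(H_i^{k-1},A_{ii}),\\
H_i^k&=H_i^{k-1}+\Psi^k(H_i^{k-1},B_i,\phi^k_{\to,i},\phi^k_{\leftarrow,i},\phi^k_{\circlearrowleft,i}).
\end{aligned}\tag{1}
$$

**Decoding** The output at node $i$ is a decoder $\Xi:\mathbb R^d\to\mathbb R^{d_U}$ applied to its last latent state. The intermediate decoders of [1] are used only in training and play no role here.

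**Hypothesis space** The maps $\Phi,\Psi,\Xi$ are called *blocks*. As in [1], they are drawn from classes of neural networks that are assumed to be universal. We need only that every continuous map between Euclidean spaces can be approximated by such networks uniformly on any ball. Networks with one hidden layer and a continuous non-polynomial activation qualify [12]. Let $\mathcal H^{\bar k}$ be the set of DSSs with such blocks, any latent dimension $d$, and at most $\bar k$ updates.

## 4 Edge Moments Suffice for Universal Approximation

**Theorem 1.** *Under the four hypotheses of Section 2.2, $\mathcal H^{\bar k}$ is dense in $\mathcal C_{eq}(K)$ for every $\bar k\ge\Delta+2$. Moreover, all the approximating DSSs can be taken with latent dimension*
$$d=d_B+\binom{2\bar n^2+p}{p},\qquad\text{where } p=d_A+2d_B.\tag{2}$$

The first sentence is Theorem 1 of [1], with the same hypotheses and the same number of updates.

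**Sketch of the proof** (details in Appendix B.1) Name each node by its external input, so that an edge becomes a point $(B_j,A_{jl},B_l)$ of $\mathbb R^p$. The first update stores the names. The second computes the moments of the edges leaving each node, self-loop included. After $\Delta$ additive updates, each node holds its own name and the moments of all the edges, with positive weights. These data determine the graph and the node's place in it, hence the value of the target. By compactness the dependence is continuous, which provides the decoder. Finally, each block is replaced by a nearby neural network.

**Corollary 1** ([1]). *Under the same hypotheses, let $\ell(U,G)$ be a continuous loss with $\ell(\sigma\star U,\sigma\star G)=\ell(U,G)$ for all $\sigma$. Suppose that $\ell(\cdot,G)$ has a unique minimizer $U^*(G)$ for each $G\in K$, depending continuously on $G$. Then $U^*$ is a uniform limit on $K$ of elements of $\mathcal H^{\Delta+2}$.*

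**Discussion** The table shows what becomes of each part of the original proof.

| Part of the proof in [1] | In this paper |
|---|---|
| Equivariant Stone-Weierstrass theorem (Theorem 2 there, with details referred to [2]) | Compactness and Tietze's theorem |
| Algebra generated by DSSs, and its simulation by parallel channels (Lemma 5) | Not needed |
| A separating network for each pair of graphs (Theorem 3, Lemmas 1 and 2), and self-separability | One polynomial encoder for all graphs and nodes |
| Passage from continuous to neural blocks (Lemmas 3 and 4) | One paragraph, with no Lipschitz assumption |

## 5 Conclusions and Future Work

On a compact, permutation-invariant set of connected graphs with distinct inputs, one fixed sequence of polynomial updates brings the whole graph to every node. The universal approximation theorem of [1] follows by choosing the decoder. The argument gives no bound on the sizes of the neural blocks, which depend on the target and the accuracy, and it says nothing about training. We have not tried to optimize the dimension (2). Approximation rates would require quantitative control of the decoder.

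## Broader Impact

This work simplifies the proof of an existing theorem, and we foresee no direct societal effect.

## A Underlying Graph Structure

Appendix A of [1] considers a second notion of neighborhood, derived from the loss. The proof below applies unchanged to any notion under which $l\in\mathcal N^\star(j;G)$ whenever $j\ne l$ and $A_{jl}\neq0$, with connectivity and $\Delta$ measured accordingly. Some such condition is unavoidable, since (1) never reads an interaction between non-neighbors.

## B Mathematical proofs

### B.1 Proof of Theorem 1

We use Tietze's theorem [13, Theorem 35.1], coordinate by coordinate: a continuous real function on a closed subset of $\mathbb R^d$ has a continuous extension to $\mathbb R^d$.

Let $p=d_A+2d_B$. For $x\in\mathbb R^p$, let $\mu(x)\in\mathbb R^m$ be the vector of all monomials in $x$ of degree at most $2\bar n^2$. Thus $m=\binom{2\bar n^2+p}{p}$.

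**Lemma 1.** *Let $L,L'\subset\mathbb R^p$ have at most $\bar n^2$ points each. If $\sum_{x\in L}w_x\,\mu(x)=\sum_{x\in L'}w'_x\,\mu(x)$ with all weights positive, then $L=L'$.*

*Proof.* The polynomial $q(x)=\prod_{y\in L}\|x-y\|^2$ has degree at most $2\bar n^2$, so it is a linear function of $\mu(x)$. Hence
$$\sum_{x\in L'}w'_x\,q(x)=\sum_{x\in L}w_x\,q(x)=0.$$
Since $q$ is nonnegative and vanishes only on $L$, we get $L'\subseteq L$. The other inclusion follows by symmetry. ∎

**Lemma 2.** *Every $F\in\mathcal C_{eq}(K)$ is computed exactly by the architecture of Section 3 with continuous blocks, $\Delta+2$ updates and latent dimension $d_B+m$.*

*Proof.* **Step 1: the updates.** Write latent states as $h=(b,z)$ and $h'=(b',z')$ in $\mathbb R^{d_B}\times\mathbb R^m$. Let $\Psi^1$ return $(B_i,0)$, and let $\Psi^k$ return $\phi^k_{\to,i}+\phi^k_{\circlearrowleft,i}$ for $k\ge2$. Set
$$
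\begin{aligned}
\Phi^2_\to(h,a,h')&=(0,\mu(b,a,b')),\\
\Phi^2_\circlearrowleft(h,a)&=(0,\mu(b,a,b)),\\
\Phi^k_\to(h,a,h')&=(0,z')\qquad\text{for }k\ge3,
\end{aligned}
$$
and let all other message blocks be zero.

For $G\in K$, put $x_{jl}=(B_j,A_{jl},B_l)$. Let $S_{jl}=1$ if $l=j$ or $l\in\mathcal N^\star(j;G)$, and $S_{jl}=0$ otherwise. By (1), $H_i^k=(B_i,z_i^k)$ for $k\geq1$, where
$$z_i^1=0,\qquad z^2_j=\sum_l S_{jl}\,\mu(x_{jl}),\qquad z_i^k=\sum_jS_{ij}\,z_j^{k-1}\quad(k\ge3).$$
Therefore
$$H_i^{\Delta+2}=\Big(B_i,\ \sum_{j,l}(S^\Delta)_{ij}\,S_{jl}\;\mu(x_{jl})\Big).\tag{3}$$
The integer $(S^\Delta)_{ij}$ counts the walks of $\Delta$ steps from $i$ to $j$, with pauses allowed. As $G$ is connected with diameter at most $\Delta$, it lies between $1$ and $\bar n^\Delta$.

**Step 2: the last state determines the target.** The weights in (3) can jump as $G$ varies, so we treat them as a separate variable. Let $\Omega$ be the set of all $(G,i,w)$ with $G=(n,A,B)\in K$, $i\in[n]$ and $w\in\{0,1,\dots,\bar n^\Delta\}^{n\times n}$, such that
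$$w_{jj}>0\ \text{ for all } j,\qquad A_{jl}=0\ \text{ whenever } w_{jl}=0.\tag{4}$$
On $\Omega$, define
$$E(G,i,w)=\Big(B_i,\ \sum_{j,l}w_{jl}\,\mu(x_{jl})\Big),\qquad f(G,i,w)=F_i(G).$$
The weights $w_{jl}=(S^\Delta)_{ij}S_{jl}$ give a point of $\Omega$, at which $E(G,i,w)=H_i^{\Delta+2}$.

Suppose that $E(G,i,w)=E(G',i',w')$. Within each graph the external inputs are distinct, and hence so are the triples. By Lemma 1, both sides have the same set $L=\{x_{jl}:w_{jl}>0\}$. By (4), each graph can be read from $L$:

- its external inputs are the first components of the triples in $L$;
- its interaction from the node with input $b$ to the node with input $b'$ is $a$ if $L$ contains a triple $(b,a,b')$, and is $0$ if there is no such triple.

So $G'=\sigma\star G$, where $\sigma$ matches nodes with equal inputs. Also $i'=\sigma(i)$, because $B'_{i'}=B_i$. Equivariance now gives $F_{i'}(G')=F_i(G)$. Hence $f=\xi\circ E$ for some map $\xi:E(\Omega)\to\mathbb R^{d_U}$.

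**Step 3: the decoder.** There are finitely many choices of $(n,i,w)$, and for each of them (4) defines a closed subset of $K$. Thus $\Omega$ is a finite disjoint union of compact sets, and $E$ and $f$ are continuous on it. For closed $C\subseteq\mathbb R^{d_U}$, the set $\xi^{-1}(C)=E(f^{-1}(C))$ is compact, so $\xi$ is continuous. By Tietze's theorem, $\xi$ extends from the compact set $E(\Omega)$ to a continuous map $\Xi$ on $\mathbb R^{d_B+m}$. It satisfies $\Xi(H_i^{\Delta+2})=F_i(G)$ for all $G\in K$ and all $i$. ∎

*Proof of Theorem 1.* Given $F\in\mathcal C_{eq}(K)$, take the blocks of Lemma 2. For $t=1,2,\dots$, replace each block $g$ by a neural network $g_t$ that is within $1/t$ of $g$ on the ball of radius $t$ about the origin. This defines $\widehat F_t\in\mathcal H^{\Delta+2}\subseteq\mathcal H^{\bar k}$, with latent dimension (2).

Suppose that the input $u_t$ of a block converges to a bounded limit $u$, uniformly over all graphs in $K$ and their nodes. For large $t$, all values of $u_t$ and $u$ lie in one closed ball, on which $g$ is uniformly continuous. So $g(u)$ is bounded, and for large $t$
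$$\|g_t(u_t)-g(u)\|\le\tfrac1t+\|g(u_t)-g(u)\|,$$
which tends to $0$ uniformly. The sums in (1) also preserve uniform convergence to a bounded limit, since they have boundedly many terms and their index sets do not depend on $t$. The initial data $H^0$, $A$ and $B$ are bounded and independent of $t$. By induction through the updates and the decoder, $\widehat F_t\to F$ uniformly on $K$. ∎

### B.2 Proof of Corollary 1

*Proof.* The map $U\mapsto\sigma\star U$ is a bijection on states, and $\ell(\sigma\star U,\sigma\star G)=\ell(U,G)$. So $\sigma\star U^*(G)$ minimizes $\ell(\cdot,\sigma\star G)$, and by uniqueness it equals $U^*(\sigma\star G)$. Thus $U^*\in\mathcal C_{eq}(K)$, and Theorem 1 applies. ∎
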